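# The Exact Smoothness of the Distribution of the Sample Variance from Bounded Random Variables with a Hölder Continuous Distribution Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a bounded random variable have a distribution function which is Hölder continuous with exponent $\alpha\in(0,1]$. No density is assumed. For every sample size $n\ge7$ the distribution function of the sample variance is shown to be Hölder smooth of every order below $\min(2\alpha,\alpha+1/2)$, and this exponent cannot be improved for any $n$. If $\alpha>1/2$, e.g. for the Cantor distribution, the sample variance has a continuous density, and for $n\ge8$ the limiting exponent is attained. If $\alpha<1/2$ it can be singular for all $n$. Even a continuous parent density guarantees no more than half a derivative for the density of the sample variance, however large the sample is. The main tool for $\alpha\le1/2$ is an incidence inequality of Szemerédi–Trotter type under an anisotropic non-concentration condition.

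## 1. Introduction

Let $X_1,\ldots,X_n$ be independent copies of a random variable $X$ with values in $[0,1]$, distribution $\mu$ and cumulative distribution function (cdf) $F$, and let

$$Q=(n-1)s^2=\sum_{i=1}^n(X_i-\overline X)^2=\sum_{i=1}^nX_i^2-\frac1n\Big(\sum_{i=1}^nX_i\Big)^2.\tag{1}$$

Royen (2008) represents the cdf $F_Q$ by an integral over a Fourier series. For a continuous parent density with an integrable derivative he shows that the Fourier coefficients of the density $f_Q$ are $O(k^{-(n-1)/2})$. In that class every further observation improves the decay by half a power. We ask how much of this smoothing survives for a rough parent. Can the sample variance from a singular distribution have a density, and can any prescribed smoothness be reached by enlarging the sample?

For $0<\kappa\le1$ let $C^\kappa$ be the class of functions on $\mathbb R$ which are Hölder continuous with exponent $\kappa$. For $1<\kappa<2$ it is the class of functions with a derivative in $C^{\kappa-1}$. Our only assumption is $F\in C^\alpha$, i.e.

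$$\mu(I)\le K|I|^\alpha\quad\text{for all intervals }I,\qquad0<\alpha\le1.\tag{2}$$

The answer is given by the exponent

$$\kappa(\alpha)=\min(2\alpha,\ \alpha+1/2).\tag{3}$$

By theorems 1 and 2, condition (2) implies $F_Q\in C^\kappa$ for all $\kappa<\kappa(\alpha)$ and all $n\ge7$. By theorem 3 there is a single parent satisfying (2) with $F_Q\notin C^\kappa$ for all $\kappa>\kappa(\alpha)$ and all $n$. Thus the guaranteed smoothing is complete after seven observations.

The nearest earlier results belong to fractal geometry. Koh, Pham and Shen (2024) prove that a non-degenerate quadratic polynomial in three variables maps the cube of a set of dimension above $2/3$ onto a set of positive measure. Liao, Pham and Shen (2026) obtain for quadratic images of product measures a small gain over the exponent $\alpha$ in an $\mathcal L^2$ sense. The two sums in (1) form a random walk with steps on a parabola. The mass which such a walk gives to small discs was determined by Orponen, Puliatti and Pyörälä (2025) in the limit of many steps. Zhao and Zhao (2026) proved the sharp sixth moment estimate behind it.

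For $Q$ we need the mass of a thin neighbourhood of a whole parabola. If $\alpha>1/2$ the passage from discs to this curve is short, and it is carried out in section 2. If $\alpha<1/2$ the same argument gives only the exponent $3\alpha-1/2$. The proof of the exponent $2\alpha$ in section 3 is the main part of the paper. Section 4 contains the examples.

Two recent theorems are used without proof. For a measure $\lambda$ on $[0,1]$ put

$$\phi_\lambda(\zeta)=\int\exp\big(i(\xi y+ty^2)\big)\,d\lambda(y),\qquad\zeta=(\xi,t),\qquad\phi=\phi_\mu.$$

Dyadic numbers are the numbers $2^{-k}$, $k\ge0$. Dyadic intervals and squares are half-open.

**Theorem A** (Zhao and Zhao (2026), theorem 1.2 with $q=6$). *If $\lambda$ satisfies (2), then for all $\varepsilon>0$ and all dyadic $r$*

$$r^2\int_{|\zeta|\le1/r}|\phi_\lambda|^6\,d\zeta\le C_\varepsilon K^4\,r^{\min(2\alpha,1)-\varepsilon}\sum_{|I|=r}\lambda(I)^2,\tag{4}$$

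*where the sum runs over the dyadic intervals of length $r$.*

**Theorem B** (Wang and Wu (2025), theorem 3.1, written for dyadic squares). *Let $0<\beta<2$, $\beta^*=\min(\beta,2-\beta)$, $0<\varepsilon_2<\varepsilon_1<1$, and let $\Delta$ be dyadic. Let $L\subset[0,1)^2$ have at most $(\ell/\Delta)^\beta$ points in each dyadic square of side $\ell\in[\Delta,1]$. For each $(u,v)\in L$ let $Y(u,v)$ be a set of at least $N$ dyadic squares of side $\Delta$ which meet $\{(x,y):0\le x<1,\ |y-ux+v|\le\Delta\}$. Suppose that*

*(i) each disc of radius $\Delta^{\varepsilon_1}$ meets at most $\Delta^{\varepsilon_2}\,\#Y(u,v)$ squares of $Y(u,v)$,*

*(ii) each disc of radius $\ell\in[\Delta,1]$ meets at most $\gamma(\ell/\Delta)^{\beta^*}$ squares of $Y(u,v)$.*

*Then, with $c=c(\beta,\varepsilon_1,\varepsilon_2)>0$,*

$$\#\bigcup_{(u,v)\in L}Y(u,v)\ge c\,\Delta^{\varepsilon_1+\beta/2}\,\gamma^{-1/2}N^{3/2}\,\#L.\tag{5}$$

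Theorem B rests on the Furstenberg set theorem of Ren and Wang (2023). We also use the standard consequence of Parseval's identity that, for a finite measure $\nu$ on $\mathbb R^2$ and a fixed $c>0$,

$$(\nu\times\nu)\{|z-z'|\le cr\}\asymp r^2\int_{|\zeta|\le1/r}|\widehat\nu(\zeta)|^2\,d\zeta.\tag{6}$$

Expectations are written with $\mathcal E$, "cf" means characteristic function, and $\|\sigma\|$ is the total mass of a measure $\sigma$. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if this holds in both directions. We write $A\lessapprox B$ for $A\le C(\ln(2/\delta))^CB$. Constants may depend on $\alpha,K,n$ and on the fixed small parameters $\varepsilon,\eta$.

## 2. The distribution of $Q$ for Hölder exponents above $1/2$

**Theorem 1.** *Let (2) hold with $1/2<\alpha\le1$. Then $Q$ has a square integrable density $f_Q$ for all $n\ge4$. For $n\ge6$ we have $F_Q\in C^\kappa$ for every $\kappa<\alpha+1/2$. For $n\ge8$ we have $F_Q\in C^{\alpha+1/2}$, i.e.*

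$$|f_Q(x)-f_Q(y)|\le C|x-y|^{\alpha-1/2},\qquad x,y\in\mathbb R.\tag{7}$$

**Remarks:** The Cantor distribution has $\alpha=\ln2/\ln3=0.63\ldots$. Its sample variance therefore has a density from four observations on, and a continuous density from six observations on.

The cf $\psi^*(t,u)$ of $(X+u)^2$, on which Royen's representation is built, has the modulus $|\phi(2tu,t)|$. His integral over $(\psi^*)^n$ need not converge absolutely for a singular parent. The following lemma is a truncated substitute for it.

**Lemma 1.** *Let $(U,V)$ be a random vector with cf $\Phi(\xi,t)$ and with $U$ bounded, and let $c>0$. Then for each fixed $k\ge2$ and all $|t|\ge1$*

$$\big|\mathcal E\exp\big(it(V-cU^2)\big)\big|\le C|t|^{-1/2}\int_{|\xi|\le C|t|}|\Phi(\xi,t)|\,d\xi+C|t|^{-k}.\tag{8}$$

*If $\int_{|\zeta|\le R}|\Phi|\,d\zeta=O(R^b)$ for $R\ge1$, with $0\le b<1/2$, then $V-cU^2$ has a bounded density belonging to $C^{1/2-b}$.*

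**Proof.** Take $\chi\in C_c^\infty(\mathbb R)$ equal to 1 on the range of $U$, and write

$$\chi(u)e^{-ictu^2}=\int h_t(\xi)e^{i\xi u}\,d\xi.$$

The expectation in (8) equals $\int h_t(\xi)\Phi(\xi,t)\,d\xi$. Van der Corput's lemma gives $|h_t(\xi)|\lesssim|t|^{-1/2}$. For $|\xi|>C|t|$ repeated partial integration gives $|h_t(\xi)|\lesssim|\xi|^{-k-1}$. This proves (8).

Under the additional assumption the integral of the left side of (8) over $R\le|t|\le2R$ is $O(R^{b-1/2})$. So the cf is integrable and the density is bounded. Its increment over a distance $d\le1$ is at most a constant times

$$d+\sum_{R=1,2,4,\ldots}\min(1,Rd)\,R^{b-1/2}\lesssim d^{1/2-b}.\qquad\Box$$

**Proof of theorem 1:** By (2) the sum in (4) is at most $Kr^\alpha$. Hence

$$\int_{|\zeta|\le R}|\phi|^6\,d\zeta\lesssim R^{1-\alpha+\varepsilon}.\tag{9}$$

The vector $(\sum X_i,\sum X_i^2)$ has the cf $\phi^n$, and lemma 1 with $c=1/n$ gives the assertion for $n\ge6$.

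Majorizing the indicator of $[-R,R]$ by a Fejér kernel we get, uniformly in $t$,

$$\int_{|\xi|\le R}|\phi(\xi,t)|^2\,d\xi\lesssim R\,P\{|X_1-X_2|\le1/R\}\lesssim R^{1-\alpha}.$$

For $n\ge4$ we use $|\phi|^n\le|\phi|\cdot|\phi|^3$ in (8). The Cauchy–Schwarz inequality and (9) yield

$$\int_{R\le|t|\le2R}|\mathcal Ee^{itQ}|^2\,dt\lesssim R^{-1}R^{1-\alpha}R^{1-\alpha+\varepsilon}=R^{1-2\alpha+\varepsilon}.$$

For small $\varepsilon$ this is summable over $R=1,2,4,\ldots$, so $f_Q\in\mathcal L^2$.

For (7) the $\varepsilon$ in (9) has to be removed. Put $Z_j=(X_j,X_j^2)$ and

$$(U,V)=Z_1+Z_2+Z_3+Z_4-Z_5-Z_6-Z_7.$$

The cf of this vector has the modulus $|\phi|^7$. By (9) and lemma 1, $V-U^2$ has a bounded density. If $|(U,V)-Z_8|\le r\le1$, then $|V-U^2|\le4r$ and $|X_8-U|\le r$. The first event has probability $O(r)$. Given $(U,V)$, the second has probability $O(r^\alpha)$. Therefore (6), applied to the distribution of $Z_1+\cdots+Z_4$, gives

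$$\int_{|\zeta|\le R}|\phi|^8\,d\zeta\lesssim R^{1-\alpha}.$$

Now (7) follows from lemma 1 with $b=1-\alpha$. $\Box$

## 3. The distribution of $Q$ for Hölder exponents up to $1/2$

**Theorem 2.** *Let (2) hold with $0<\alpha\le1/2$, and let $n\ge7$. Then for every $\varepsilon>0$*

$$\sup_xP\{|Q-x|\le\delta\}\le C\delta^{2\alpha-\varepsilon},\qquad0<\delta\le1,\tag{10}$$

*with $C$ depending only on $\alpha,K,n,\varepsilon$.*

**Remarks:** The form $Q$ differs from a diagonal form by a term of rank one. So two groups of observations interact only through the product of their sums, and $Q=x$ becomes an equation $b_1+b_2=a_1a_2$. This says that a point lies on a line. The same straightening of parabolas is used by Orponen, Puliatti and Pyörälä (2025). The points and lines which arise here do not concentrate in thin parallelograms, in the following sense.

**Definition:** For $i=1,2$ let $(\Omega_i,\sigma_i)$ be a finite measure space with measurable functions $a_i:\Omega_i\to[0,1)$ and $b_i:\Omega_i\to\mathbb R$. Let $\delta$ be dyadic, and let $E\subset\Omega_1\times\Omega_2$ be a measurable set on which

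$$|b_1+b_2-a_1a_2|\le\delta.\tag{11}$$

For $\delta\le\rho\le r\le1$ an *$i$-box of size $(r,\rho)$* is the projection to $\Omega_i$ of a set

$$E\cap\{a_i\in J,\ \ |a_{3-i}-m|\le\rho/r,\ \ |b_i-ma_i-c|\le\rho\},\tag{12}$$

where $J$ is a dyadic interval of length $r$, $m\in[0,1]$ and $c\in\mathbb R$. We call $E$ *$(\delta,A_1,A_2)$-regular* if, for $i=1,2$, every $i$-box of size $(r,\rho)$ has outer $\sigma_i$-measure at most $A_ir^{2\alpha}\rho^\alpha$.

We write $|E|=(\sigma_1\times\sigma_2)(E)$.

**Lemma 2.** *Let $0<\alpha\le1/2$ and $\varepsilon>0$. Every $(\delta,A_1,A_2)$-regular set satisfies*

$$|E|\le C(\alpha,\varepsilon)\,\delta^{2\alpha-\varepsilon}\big(A_1A_2\|\sigma_1\|\,\|\sigma_2\|\big)^{1/2}.\tag{13}$$

**Remark:** For the counting measures on $N=\delta^{-3\alpha}$ points and $N$ lines, with $A_i\asymp N$, the right side is the Szemerédi–Trotter bound $N^{4/3}$ up to the factor $\delta^{-\varepsilon}$. The idea of combining theorem B with a condition on rectangles is due to Demeter and O'Regan (2025), whose condition has the smaller quantity $(r\rho)^{3\alpha/2}$ in place of $r^{2\alpha}\rho^\alpha$. A reduction to condition (i) for points and lines at the same time occurs in Demeter and O'Regan (2026). The additional step here is the pair of coupled inequalities (17), which eliminates the unknown constants $\gamma$.

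**Proof.** For a dyadic interval $J$ put

$$e_1(\omega_2,J)=\sigma_1\{\omega_1:(\omega_1,\omega_2)\in E,\ a_1\in J\},\qquad e_1(\omega_2)=e_1(\omega_2,[0,1)),$$

and define $e_2(\omega_1,J)$, $e_2(\omega_1)$ symmetrically. By (11), the boxes with $\rho=\delta$ give

$$e_i(\cdot,J)\le A_i|J|^{2\alpha}\delta^\alpha,\qquad|J|\ge\delta.\tag{14}$$

The mean values of $e_1$ and $e_2$ are $d_1=|E|/\|\sigma_2\|$ and $d_2=|E|/\|\sigma_1\|$. Let $\Lambda(\delta)$ be the supremum, over all regular sets at scale $\delta$, of the ratio

$$\frac{|E|}{\delta^{2\alpha}(A_1A_2\|\sigma_1\|\|\sigma_2\|)^{1/2}}=\Big(\frac{d_1d_2}{A_1A_2\delta^{4\alpha}}\Big)^{1/2}.\tag{15}$$

From (14) we have $d_i\le A_i\delta^\alpha$, and so $\Lambda(\delta)\le\delta^{-\alpha}$.

Fix $0<\eta<1/4$, and let $h$ be the least dyadic number with $h\ge\delta^{\eta^2}$. We show for all sufficiently small $\delta$ that

$$\Lambda(\delta)\le\max\big(4h^{-\eta/2}\Lambda(\delta/h),\ C\delta^{-2\eta}\big).\tag{16}$$

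Since $4h^{3\eta/2}\le1$ for small $\delta$, induction over the dyadic scales then gives $\Lambda(\delta)\lesssim\delta^{-2\eta}$. This is (13).

Call a pair in $E$ *narrow* if, for $i=1$ or $i=2$, the dyadic interval $J$ of length $h$ containing $a_i$ satisfies $e_i(\omega_{3-i},J)>h^\eta e_i(\omega_{3-i})$.

*Step 1: the narrow pairs.* Consider $i=2$. For $J=[m_0,m_0+h)$ put

$$\Omega_{1,J}=\{\omega_1:e_2(\omega_1,J)>h^\eta e_2(\omega_1)\},\qquad\Omega_{2,J}=\{a_2\in J\}.$$

Each $\omega_1$ lies in at most $h^{-\eta}$ of the sets $\Omega_{1,J}$. On $\Omega_{1,J}\times\Omega_{2,J}$ use the new functions

$$\tilde a_1=a_1,\quad\tilde b_1=(b_1-m_0a_1)/h,\quad\tilde a_2=(a_2-m_0)/h,\quad\tilde b_2=b_2/h.$$

They satisfy (11) with $\delta/h$. A new 1-box of size $(r,\rho)$ lies in an old 1-box of size $(r,h\rho)$. A new 2-box of size $(r,\rho)$ lies in an old 2-box of size $(hr,h\rho)$. So this part of $E$ is $(\delta/h,\,h^\alpha A_1,\,h^{3\alpha}A_2)$-regular. The powers of $h$ cancel in (15), and this part has measure at most

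$$\Lambda(\delta/h)\,\delta^{2\alpha}\big(A_1A_2\,\sigma_1(\Omega_{1,J})\,\sigma_2(\Omega_{2,J})\big)^{1/2}.$$

We sum over $J$ by the Cauchy–Schwarz inequality and treat $i=1$ in the same way. If the narrow pairs carry at least half of $|E|$, the ratio (15) is therefore at most $4h^{-\eta/2}\Lambda(\delta/h)$.

*Step 2: reduction to two inequalities.* From now on the narrow pairs carry less than half of $|E|$. We may assume that the ratio (15) is at least 1. Together with $d_{3-i}\le A_{3-i}\delta^\alpha$ this implies $A_i\delta^\alpha\le d_i\delta^{-2\alpha}\le d_i/\delta$.

Remove the narrow pairs, and the pairs with $e_1(\omega_2)<d_1/8$ or $e_2(\omega_1)<d_2/8$. A set of measure at least $|E|/4$ remains. On this set, by (14), the quantity

$$\max\big\{e_i(\omega_{3-i},J)\,|J|^{-\alpha}:\ J\text{ dyadic},\ a_i\in J,\ \delta\le|J|\le1\big\}$$

lies between $d_i/8$ and $d_i/\delta$. Hence there are a subset $G$ with $|G|\gtrapprox|E|$, numbers $g_i\ge d_i/8$ and dyadic numbers $r_i$ with the following property. On $G$ the $i$-th maximum lies in $[g_i,2g_i)$ and is attained at the length $r_i$, for $i=1,2$. We claim that

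$$g_1\lessapprox\delta^{2\alpha-\eta}A_1(g_2/d_2)^{1/2},\qquad g_2\lessapprox\delta^{2\alpha-\eta}A_2(g_1/d_1)^{1/2}.\tag{17}$$

Multiplication of these inequalities gives

$$d_1d_2/8\le(g_1g_2d_1d_2)^{1/2}\lessapprox\delta^{4\alpha-2\eta}A_1A_2,$$

and (16) follows.

By symmetry only the first inequality in (17) has to be proved. Put $r=r_1$ and $\Delta=\delta/r$. By (14), $g_1\le A_1\delta^{2\alpha}\Delta^{-\alpha}$, which is sufficient if $\Delta\ge\delta^\eta$. So let $\Delta<\delta^\eta$. Then $\Delta<\Delta^\eta<h$.

*Step 3: lines and squares at the scale $\Delta$.* Let $S=S(\omega_1)$ be the dyadic square of side $r$ which contains $(a_1,b_1)$. Denote its lower left corner by $(a_S,b_S)$ and its base interval by $J_S$. Write

$$(a_1,b_1)=(a_S+ru,\ b_S+rv),\qquad z_S(\omega_2)=\big(a_2,\ (b_S+b_2-a_Sa_2)/r\big).$$

Then (11) says that $z_S(\omega_2)$ has vertical distance at most $\Delta$ from the line $y=ux-v$. For a dyadic square $D$ of side $\Delta$ put

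$$w(\omega_1,D)=\sigma_2\{\omega_2:(\omega_1,\omega_2)\in G,\ z_{S(\omega_1)}(\omega_2)\in D\}.$$

These weights are at most $d_2/\delta$. For each $\omega_1$ only $O(1/\Delta)$ of them are positive, so the weights below $\delta^2d_2$ contribute only $O(\delta|E|)$ to $|G|$.

By two dyadic pigeonholings there are numbers $w,N$ and a set $\Omega'\subset\Omega_1$ such that

$$Y(\omega_1)=\{D:\ w\le w(\omega_1,D)<2w\}$$

has between $N$ and $2N$ elements for each $\omega_1\in\Omega'$, and

$$\sigma_1(\Omega')Nw\gtrapprox|E|,\qquad\text{in particular}\quad Nw\gtrapprox d_2.\tag{18}$$

Since $\int e_2\,d\sigma_1=|E|$, Markov's inequality allows us to discard at most half of $\Omega'$ and to assume $e_2(\omega_1)\lessapprox Nw$ on $\Omega'$.

Let $\omega_1\in\Omega'$, and let $J$ be dyadic with $|J|\ge\Delta$. At most $e_2(\omega_1,J)/w$ squares of $Y(\omega_1)$ lie over $J$. If there is any such square, then $G$ contains a pair $(\omega_1,\omega_2)$ with $a_2\in J$. This has two consequences.

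First, that pair is not narrow. So for $|J|=h$ the number of squares over $J$ is $\lessapprox\delta^{\eta^3}N$. For small $\delta$ this gives condition (i) of theorem B with $\varepsilon_1=\eta$ and $\varepsilon_2=\eta^3/2$.

Second, for every such $J$ the number is at most $2g_2|J|^\alpha/w$. Take $\beta=3\alpha$. Then $\beta^*\ge\alpha$ because $\alpha\le1/2$. So condition (ii) holds with $\gamma=Cg_2\Delta^\alpha/w$, and by (18)

$$N/\gamma\gtrapprox\Delta^{-\alpha}d_2/g_2.\tag{19}$$

*Step 4: a lower bound for the number of squares.* Fix $S$. Let $\Omega'_S=\{\omega_1\in\Omega':S(\omega_1)=S\}$, and let $Z_S$ be the number of squares in the union of the $Y(\omega_1)$, $\omega_1\in\Omega'_S$. The part of $\Omega'_S$ on which $(u,v)$ lies in a given dyadic square of side $\ell\in[\Delta,1]$ is contained in a 1-box of size $(r\ell,r\ell)$. Its measure is therefore at most $A_1\delta^{3\alpha}(\ell/\Delta)^{3\alpha}$.

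Among the points $(u,v)$ belonging to $\Omega'_S$ choose a maximal set $L$ with at most $(\ell/\Delta)^{3\alpha}$ points in each such square. By maximality, every point belonging to $\Omega'_S$ lies in a dyadic square which contains exactly $\lfloor(\ell/\Delta)^{3\alpha}\rfloor$ points of $L$. The maximal squares of this kind are disjoint. Hence

$$\sigma_1(\Omega'_S)\le2A_1\delta^{3\alpha}\,\#L.$$

We apply (5) to $L$, with one $\omega_1$ chosen for each of its points. Then we insert (19) and sum over $S$:

$$\sum_SZ_S\gtrapprox\delta^\eta\,\Delta^\alpha\,(d_2/g_2)^{1/2}\,\frac{N\sigma_1(\Omega')}{A_1\delta^{3\alpha}}.\tag{20}$$

*Step 5: an upper bound for the number of squares.* Put

$$V_S=\{\omega_2:\ e_1(\omega_2,J_S)\ge g_1r^\alpha,\ \ |b_S+b_2-a_Sa_2|\le2r\}.$$

If $(\omega_1,\omega_2)\in G$ and $S(\omega_1)=S$, then $\omega_2\in V_S$, by the choice of $r_1$ and by (11). So each square $D$ counted in $Z_S$ satisfies $\sigma_2(V_S\cap\{z_S\in D\})\ge w$. These sets are disjoint, and $wZ_S\le\sigma_2(V_S)$ follows.

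For given $\omega_2$ and $J$, at most five squares $S$ with base $J$ have $\omega_2\in V_S$. Therefore, using (18),

$$g_1r^\alpha w\sum_SZ_S\le5\int\sum_{|J|=r}e_1(\omega_2,J)\,d\sigma_2=5|E|\lessapprox\sigma_1(\Omega')Nw.$$

Comparison with (20), together with $r\Delta=\delta$, gives the first inequality in (17). $\Box$

**Proof of theorem 2:** It suffices to estimate the probability of $|Q-x|\le32\delta/n$ for small dyadic $\delta$.

*Step 1: conditioning and classes.* By symmetry, at the cost of a factor 7, we may restrict to the event that $X_7$ is nearest to $\overline X$ among $X_1,\ldots,X_7$. On this event

$$|X_i-\overline X|\ge|X_i-X_7|/2,\qquad i=1,\ldots,6.\tag{21}$$

We keep only the restriction (21) and condition on $X_7,\ldots,X_n$. All bounds below are uniform in these variables and in $x$.

The set $\{|y-X_7|<\delta^2\}$ has $\mu$-measure $O(\delta^{2\alpha})$ and is discarded. For dyadic $\tau\ge\delta^2$ let $\mu^\tau$ be the restriction of $\mu$ to $\{\tau\le|y-X_7|<2\tau\}$. Then $\|\mu^\tau\|\lesssim\tau^\alpha$. Let $I_r(y)$ denote the dyadic interval of length $r$ containing $y$. For each $\tau$ we also discard the points with $\mu^\tau(I_\delta(y))<\delta^2$. Altogether they have measure $O(\delta\ln(1/\delta))$.

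For each remaining $y$, with its $\tau$, and each dyadic $r\in[\delta,1]$ there is a unique number $w(r)=\delta^{k\varepsilon}$, with an integer $0\le k\le2/\varepsilon$, such that

$$\delta^\varepsilon w(r)<\mu^\tau(I_r(y))\le w(r).\tag{22}$$

The function $w$ is monotone in $r$ and takes boundedly many values, so there are only $\lessapprox1$ possible functions. Points with the same $\tau$ and the same function $w$ form a *class*. It suffices to treat the event $X_i\in C_i$, $i=1,\ldots,6$, for fixed classes $C_i$ with data $\tau_i,w_i$.

*Step 2: coordinates.* Put $c_0=\sum_{i\ge7}X_i$ and $c_1=(n\sum_{i\ge7}X_i^2-c_0^2-nx)/64$. For a triple $y=(y_1,y_2,y_3)$ define

$$Z(y)=(U,V)=\Big(\sum y_i,\ \sum y_i^2\Big),\qquad a=\frac U4,\qquad b=\frac{nV-U^2-2c_0U}{32}+c_1.$$

Let $(a_1,b_1)$ belong to $(X_1,X_2,X_3)$ and $(a_2,b_2)$ to $(X_4,X_5,X_6)$. Then

$$b_1+b_2-a_1a_2=\frac n{32}(Q-x),\qquad\frac{\partial(b-ma)}{\partial y_i}=\frac{ny_i-U-c_0-4m}{16}.\tag{23}$$

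Let $E$ be the set of pairs of triples in $(C_1\times C_2\times C_3)\times(C_4\times C_5\times C_6)$ which satisfy (11) and (21). Steps 3 and 4 deal with the first triple. The second is treated in the same way. Write

$$\mathcal C=C_1\times C_2\times C_3,\qquad W(r)=w_1(r)w_2(r)w_3(r),\qquad T=\tau_1\tau_2\tau_3.$$

An *$r$-cube* is a product of three dyadic intervals of length $r$ which meets $\mathcal C$.

*Step 3: the measure of a box.* We show that the part of a 1-box of size $(r,\rho)$ inside one $r$-cube has outer $\mu^3$-measure

$$\lesssim\rho^\alpha\,T^{-\alpha/3}\,W(r)^{2/3}.\tag{24}$$

Fix $i\in\{1,2,3\}$ and the two coordinates other than $y_i$. For $m=a_2$ the derivative in (23) equals $n(y_i-\overline X)/16$. By (21) its modulus is at least $\tau_i/5$ on $E$.

If $\rho/r\le\tau_i/2$, then the derivative formed with the slope $m$ of the box has modulus at least $\tau_i/5-\tau_i/8$ on the box. Since $b-ma$ is a quadratic polynomial in $y_i$, the last condition in (12) confines $y_i$ to two intervals of length $O(\rho/\tau_i)$. If $\rho/r>\tau_i/2$, then the side of the cube is itself shorter than $2\rho/\tau_i$.

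In both cases (2) and (22) bound the measure by $C(\rho/\tau_i)^\alpha W(r)/w_i(r)$. The geometric mean of these three bounds is (24).

For $y\in\mathcal C$ let $N_r(y)$ be the number of $r$-cubes containing a point $y'$ with $|Z(y')-Z(y)|\le30r$. Put

$$M(y)=\max_r\ r^{-2\alpha}\,T^{-\alpha/3}\,W(r)^{2/3}N_r(y),$$

with the maximum over dyadic $r\in[\delta,1]$. On a box of size $(r,\rho)$ the function $a$ varies by at most $r$ and $b$ by at most $3r$. Consequently $Z$ varies by at most $30r$. By (24), a box of this size which contains $y$ has outer measure

$$\lesssim M(y)\,r^{2\alpha}\rho^\alpha.\tag{25}$$

*Step 4: the mean of $M$.* Fix $r$. Let $\lambda_i$ be the restriction of $\mu^{\tau_i}$ to the union of the dyadic intervals of length $r$ which meet $C_i$, and let $\lambda=\lambda_1\times\lambda_2\times\lambda_3$. By (22),

$$\sum_{|I|=r}\lambda_i(I)^2\le w_i(r)\|\mu^{\tau_i}\|\lesssim w_i(r)\tau_i^\alpha.$$

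Each $r$-cube has $\lambda$-measure at least $\delta^{3\varepsilon}W(r)$, and $Z$ varies on it by less than $10r$. On $\mathcal C$ the measures $\lambda$ and $\mu^3$ coincide. Hence (6), Hölder's inequality and (4) give

$$\begin{aligned}\delta^{3\varepsilon}W(r)\int_{\mathcal C}N_r\,d\mu^3&\le(\lambda\times\lambda)\{|Z(y)-Z(y')|\le40r\}\\&\lesssim r^2\int_{|\zeta|\le1/r}|\phi_{\lambda_1}\phi_{\lambda_2}\phi_{\lambda_3}|^2\,d\zeta\ \lesssim\ r^{2\alpha-\varepsilon}\,W(r)^{1/3}\,T^{\alpha/3}.\end{aligned}$$

Summation over $r$ yields

$$\int_{\mathcal C}M\,d\mu^3\lessapprox\delta^{-4\varepsilon}.\tag{26}$$

*Step 5: conclusion.* We have $\delta^4\le M\le\delta^{-5}$. So $\mathcal C$ splits into $O(\ln(1/\delta))$ sets $\Omega_1=\{A_1\le M<2A_1\}$. Split $C_4\times C_5\times C_6$ likewise into sets $\Omega_2$ with numbers $A_2$. Let $\sigma_i$ be the restriction of $\mu^3$ to $\Omega_i$.

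By (25) the set $E\cap(\Omega_1\times\Omega_2)$ is $(\delta,CA_1,CA_2)$-regular. By (26), $A_i\|\sigma_i\|\lessapprox\delta^{-4\varepsilon}$. Lemma 2 shows that this set has measure $\lessapprox\delta^{2\alpha-5\varepsilon}$. There are $\lessapprox1$ choices of the classes and of $A_1,A_2$, and the discarded points contribute $\lessapprox\delta^{2\alpha}$. Since $\varepsilon$ is arbitrary, (10) follows. $\Box$

## 4. Parent distributions for which no sample size gives more smoothness

**Theorem 3.** *For every $0<\alpha\le1$ there is a distribution satisfying (2) such that $F_Q\notin C^\kappa$ for all $n\ge2$ and all $\kappa\in(\kappa(\alpha),2)$. If $\alpha<1/2$ it can be chosen so that $Q$ has a singular distribution for all $n$. If $\alpha=1$ it can be chosen with a continuous density.*

**Remarks:** The saturation ends as soon as the parent density is Hölder continuous on $[0,1]$ with some exponent $b>0$. Compare such a density with its piecewise linear interpolant of mesh about $|t|^{-1/2}$. The error is $O(|t|^{-b/2})$, and the interpolant has variation $O(|t|^{(1-b)/2})$. Van der Corput's lemma gives $\phi(\xi,t)=O(|t|^{-b/2})$ uniformly in $\xi$. By (8) the cf of $Q$ is then $O(|t|^{(1-nb)/2})$.

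Some lower bound on $n$ is needed to reach $\kappa(\alpha)$. A self-similar Cantor distribution of dimension $\alpha<1$ satisfies (2), and also $\mu([y-r,y+r])\gtrsim r^\alpha$ for $y$ in its support. Since $Q\le\sum(X_i-X_1)^2$, it has $F_Q(x)\gtrsim x^{(n-1)\alpha/2}$ for small $x$. For $n\le4$ this exponent is below $\kappa(\alpha)$.

The theorems do not decide the case $n=5$, nor the case $n=6$ for $\alpha<1/2$. They also leave open whether the $\varepsilon$ in (10) can be dropped.

**Proof of theorem 3 for $\alpha<1/2$:** We use a lattice construction in the manner of Falconer (1985). Choose integers $0=m_0<m_1<\cdots$ growing so fast that $m_{l-1}/m_l\to0$ and

$$k_l:=m_{l-1}+\lceil\alpha m_l\rceil<m_l.$$

Let $\mathcal D$ be the set of integers in $\bigcup_l(m_{l-1},k_l]$. Put $X=\sum_{j\in\mathcal D}B_j2^{-j}$ with independent fair digits $B_j\in\{0,1\}$. For every $k$ the set $\mathcal D$ has at least $\alpha k$ elements in $[1,k]$. This gives (2).

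The variable $X$ lies within $2^{-m_l}$ of a multiple of $2^{-k_l}$, and the form $nQ$ has integer coefficients. So the range of $Q$ is covered by $O(4^{k_l})$ intervals of length $O(2^{-m_l})$. Since $k_l/m_l\to\alpha<1/2$, their total length tends to 0, and $Q$ is singular. If $F_Q\in C^\kappa$ with $2\alpha<\kappa\le1$, we would get $1\lesssim4^{k_l}2^{-\kappa m_l}\to0$, which is impossible. $\Box$

For $\alpha\ge1/2$ the obstruction comes from parents whose *squares* lie near a lattice. We shift the support to $[-1/2,1/2]$. Let $\mathcal Q(\mu_1,\ldots,\mu_n)$ be the image of $\mu_1\times\cdots\times\mu_n$ under $Q$. It is symmetric and multilinear in the $\mu_j$.

**Lemma 3.** *Let $1/2\le\alpha\le1$, $\alpha+1/2<\kappa<2$ and $n\ge2$. Let $\mu_1,\ldots,\mu_n$ range over the probability measures on $[-1/2,1/2]$ which have densities continuous on $\mathbb R$ and satisfy (2) with a sufficiently large fixed $K$. Then the measures $\mathcal Q(\mu_1,\ldots,\mu_n)$ do not all have densities in $C^{\kappa-1}$ with a common Hölder constant.*

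**Proof.** Let $g$ be a smooth even probability density which is positive exactly for $1/8<|y|<1/2$. Zero is a sum of two such points, and also of three. Therefore $g^{*n}(0)>0$.

For large $q$ put $M=\lceil q^{(1-\alpha)/\alpha}\rceil$ and $R=Mq$. Then $q\asymp R^\alpha$ and $M\asymp R^{1-\alpha}$. Let $p\ge0$ be a continuous even function with period $2\pi$, mean value 1 and maximum $O(M)$, which vanishes outside the $1/(2M)$-neighbourhood of $2\pi\mathbb Z$. Its Fourier coefficients satisfy $\cos1\le p_k\le1$ for $|k|\le2M$. Define

$$d\mu_\theta(y)=g(y)\,p(qy^2-\theta)\,dy,\qquad0\le\theta<2\pi.$$

The substitution $v=y^2$ is regular on both halves of the support of $g$. It shows that $\|\mu_\theta\|=1+O(1/q)$ and, for $|I|\le1$,

$$\mu_\theta(I)\lesssim\min\big(M|I|,\ |I|+1/q\big)\lesssim|I|^\alpha.$$

Suppose that the lemma is false. Then $\mathcal Q(\mu_{\theta_1},\ldots,\mu_{\theta_n})$ has a density $f_{\boldsymbol\theta}$, supported in $[0,n]$, whose $(\kappa-1)$-Hölder constant is bounded uniformly in $q$ and $\boldsymbol\theta=(\theta_1,\ldots,\theta_n)$. The Dirichlet kernel $D(y)=\sum_{k=M}^{2M}e^{iky}$ has mean modulus $O(\ln2M)$. Hence

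$$H(\boldsymbol\theta):=\int\big(f_{\boldsymbol\theta}(x)-f_{\boldsymbol\theta}(x+1/R)\big)\,D\Big(qx-\sum_j\theta_j\Big)\,dx=O(R^{1-\kappa}\ln R).\tag{27}$$

On the other hand,

$$H(\boldsymbol\theta)=\sum_{k=M}^{2M}(1-e^{-ik/M})\int e^{ikqQ(y)}\prod_{j=1}^ne^{-ik\theta_j}\,d\mu_{\theta_j}(y_j).$$

The mean of $e^{-ik\theta}p(qy^2-\theta)$ over $\theta$ is $p_ke^{-ikqy^2}$. So averaging over $\boldsymbol\theta$ cancels the diagonal part of (1) and leaves only the term of rank one. The mean of $H$ equals

$$\sum_{k=M}^{2M}(1-e^{-ik/M})\,p_k^n\int e^{-ikqu^2/n}g^{*n}(u)\,du.$$

By stationary phase the last integral is

$$e^{-i\pi/4}\big(\pi n/(kq)\big)^{1/2}g^{*n}(0)+O(R^{-3/2}).$$

Moreover $\operatorname{Im}(1-e^{-ik/M})=\sin(k/M)\ge\sin1$. For large $q$ the mean of $H$ therefore has modulus $\gtrsim MR^{-1/2}\asymp R^{1/2-\alpha}$. This contradicts (27), since $1-\kappa<1/2-\alpha$. $\Box$

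**Proof of theorem 3 for $\alpha\ge1/2$:** Let $\mathcal M$ be the set of probability measures on $[-1/2,1/2]$ with $F\in C^\alpha$. For $\alpha=1$ we admit only those with a density continuous on $\mathbb R$. The set $\mathcal M$ is convex. It is complete for the metric given by the $\alpha$-Hölder constant of the difference of two cdfs.

For integers $n\ge2$, $B\ge1$ and rational $\kappa\in(\alpha+1/2,2)$ let $\mathcal M(n,\kappa,B)$ consist of those $\mu\in\mathcal M$ for which $Q$ has a density with $(\kappa-1)$-Hölder constant at most $B$. These sets are closed by the Arzelà–Ascoli theorem. If the assertion were false they would cover $\mathcal M$. By Baire's theorem one of them would then have an interior point $\mu_0$.

Take $K$ from lemma 3. There is a $t_0>0$ such that $(1-t)\mu_0+t\mu\in\mathcal M(n,\kappa,B)$ for $0\le t\le t_0$ and for all $\mu\in\mathcal M$ satisfying (2) with this $K$. The distribution of $Q$ for this mixture is a polynomial in $t$ of degree at most $n$. Lagrange interpolation at $n+1$ fixed points of $[0,t_0]$ expresses its value at $t=1$ as a fixed linear combination of its values at these points. So the measures $\mathcal Q(\mu,\ldots,\mu)$, for all these $\mu$, have densities with a common $(\kappa-1)$-Hölder constant.

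Now let $\mu_1,\ldots,\mu_n$ be as in lemma 3. For a non-empty set $S\subset\{1,\ldots,n\}$ the average $\mu_S$ of the $\mu_j$, $j\in S$, again satisfies (2) with the constant $K$. The polarization identity

$$n!\,\mathcal Q(\mu_1,\ldots,\mu_n)=\sum_{S\ne\emptyset}(-1)^{n-\#S}(\#S)^n\,\mathcal Q(\mu_S,\ldots,\mu_S)$$

gives a common Hölder constant for the densities of all $\mathcal Q(\mu_1,\ldots,\mu_n)$. This contradicts lemma 3. $\Box$
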